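# Pseudo-Observations and Super Learner under Left Truncation: Sharp Lower Bounds for the Restricted Mean Survival Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** For right-censored data, Cwiling, Perduca and Bouaziz (2024) obtained an oracle inequality for a super learner that estimates the conditional Restricted Mean Survival Time (RMST) by unweighted least squares on pseudo-observations. They suggested that other pseudo-observations would extend the method to left truncation. We show that no definition gives such a guarantee uniformly over data laws, even when entry and censoring have a known law and are independent of the event time and covariates. Let $\tau$ be the horizon, $a<1$ the probability of entry at time zero, and $\rho=(1-\sqrt a)/(1+\sqrt a)$. No smoothness in the covariates is assumed. At a covariate value shared by $m$ subjects, every pseudo-observation has worst-case bias at least $\tau\rho^m/2$. For an i.i.d. cohort of any size, with squared error averaged over the cohort's covariate law, every procedure has worst-case regret at least $\tau^2\rho^2/4$. For procedures that select one candidate, the bound is $\tau^2\rho/2$. All three constants are sharp for every known law of entry and censoring that satisfies a positivity condition.

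**Keywords:** Left truncation, RMST, pseudo-observations, super learner, minimax lower bound.

## 1 Introduction

In many cohorts, follow-up starts after the time origin. A patient joins a registry some time after diagnosis, or a machine is monitored only after months of service. Subjects whose event precedes their entry are never seen. This is left truncation, and it usually comes together with right-censoring.

Under right-censoring alone, the conditional RMST can be learned from pseudo-observations (Andersen et al., 2004). Their conditional mean approaches the RMST (Jacobsen and Martinussen, 2016), so they can serve as responses in an ordinary regression. Cwiling et al. (2024) pass them to the super learner of van der Laan et al. (2007). Using a split version of the pseudo-observations, they prove that cross-validation asymptotically matches the best candidate. In their conclusion, they anticipate that left truncation can be handled by changing the definition of the pseudo-observations.

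Particular definitions have been studied. Grand et al. (2019) adapted the jackknife to delayed entry. The closest work to ours is Parner et al. (2023). They show that the Kaplan–Meier estimator violates the influence function condition behind the jackknife approach in a truncated cohort, and they propose a modification that uses sampling weights. Weights also enter the methods of Wang et al. (2024) and Pryce et al. (2026). These results leave open whether a better choice of responses would make weights unnecessary, and how much must be lost otherwise. We know of no earlier bound that covers all pseudo-observations.

We answer both questions under independent entry and censoring. In Section 2, we bound the worst-case bias of every pseudo-observation from below. In Section 3, we show that the unweighted super learner can fail even when its library contains the true RMST. We then bound the regret of arbitrary procedures, with error measured over the cohort's covariates. When the law of entry and censoring is known and satisfies a positivity condition, we construct procedures that attain the bias and regret constants. These constants depend on that law only through the probability of entry at time zero. Proofs are collected in Section 5.

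Several tools are classical. The best polynomial approximation of a function with one simple pole goes back to Chebyshev (see Achieser, 1956), and our dual measures are those of Clark (1972). Lower bounds from priors with equal moments appear in Lepski et al. (1999) and Wu and Yang (2019). Hiding variation in a fine partition of the covariate space is an idea used by Robins and Ritov (1997). The step specific to truncation is a monotonicity argument, which reduces the full nonparametric problem to a one-parameter problem with no loss in the constant.

## 2 Pseudo-observations

In the source population, let $T^*>0$ be the event time and $Z\in\mathbb R^d$ the covariates. Let $L\in[0,\infty)$ be the entry time and $C\in[L,\infty]$ the censoring time. A subject belongs to the *cohort* if $L\le T^*$. We then observe $Z$ and the *outcome* $(L,T,\delta)$, where $T=T^*\wedge C$ and $\delta=\mathbb 1\{T^*\le C\}$.

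**Assumption 1** (Independent entry and censoring). The pairs $(L,C)$ and $(T^*,Z)$ are independent.

The law of $(L,C)$ and the horizon $\tau>0$ are fixed throughout. We set
$$w(t)=\mathbb P(L\le t),\qquad \kappa(t)=\mathbb P(L\le t\le C),\qquad a=w(0),\qquad \rho=\frac{1-\sqrt a}{1+\sqrt a}.$$
Thus $\rho=0$ exactly when there is no delayed entry. For a law $F$ of the event time, the RMST and the probability of entering the cohort are
$$\mu(F)=\int (t\wedge\tau)\,dF(t),\qquad \pi(F)=\int w\,dF.$$
We only consider laws with $\pi(F)>0$. Let $P_F$ be the law of the outcome of a cohort member when $T^*\sim F$, and $\mathbb E_F$ the corresponding expectation. The map $F\mapsto\pi(F)P_F$ is affine.

Let $F_z$ be the law of $T^*$ given $Z=z$. The target is $\psi^*(z)=\mu(F_z)$. The covariate laws $Q_Z$ in the source population and $P_Z$ in the cohort are related by
$$dP_Z(z)=\alpha^{-1}\pi(F_z)\,dQ_Z(z),\qquad \alpha=\mathbb P(L\le T^*).$$
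A *data law* is a pair $(P_Z,(F_z)_z)$. We place no regularity condition on $z\mapsto F_z$ beyond measurability.

We call *pseudo-observation* any real statistic of the whole sample. It may use all covariates, external randomization and the law of $(L,C)$, but not the library of candidates. It is *covariate-free* if it does not use the covariates. Jackknife, infinitesimal jackknife and split pseudo-observations of any marginal estimator are covariate-free.

Our lower bounds need only Assumption 1. The matching constructions also need the following.

**Assumption 2** (Positivity). There is a finite $\bar\tau\ge\tau$ such that $L\le\bar\tau$ almost surely and $\kappa_0:=\inf_{0\le t\le\bar\tau}\kappa(t)>0$.

This implies $a>0$. Put $X=T^*\wedge\bar\tau$, $Y=T^*\wedge\tau$ and $\Delta=\mathbb 1\{X\le C\}$. The indicator $\Delta$ is observed, and so are $X$ and $Y$ when $\Delta=1$. Since $L\le T^*$ is equivalent to $L\le X$, every bounded $g$ satisfies
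$$\mathbb E_F\Big[\frac{\Delta\, g(X)}{\kappa(X)}\Big]=\frac1{\pi(F)}\int g(t\wedge\bar\tau)\,dF(t).\tag{1}$$

We now build a pseudo-observation from $m\ge1$ subjects who share a covariate value. Let $A$ be the polynomial of degree at most $m$ defined by
$$2A\Big(\frac{1+\cos\phi}2\Big)-1=\sum_{k=0}^{m-1}\rho^k\{\cos((k+1)\phi)-\rho\cos(k\phi)\}.\tag{2}$$
Then
$$\Pi(x_1,x_2,x_3)=\tau A(x_1)+x_2\,\frac{A(1)-A(x_1)}{1-x_1}-x_3\,\frac{A(x_1)-A(0)}{x_1}\tag{3}$$
is a polynomial of total degree at most $m$. Let $v=(1-a/w)/(1-a)$, with $v=0$ if $a=1$. For each subject, compute
$$V=\frac{\Delta\,w(X)}{\kappa(X)}\Big(v(X),\;Y\{1-v(X)\},\;(\tau-Y)v(X)\Big).$$
Replace each monomial $x_{j_1}\cdots x_{j_k}$ of $\Pi$ by the average of $V_{i_1,j_1}\cdots V_{i_k,j_k}$ over distinct subjects $i_1,\dots,i_k$. Call the result $\Gamma^\circ$. Its absolute value is bounded by a constant $M$ that depends only on $m,a,\tau,\kappa_0$.

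**Theorem 1.** *Suppose that Assumption 1 holds. Fix covariate values $z_1,\dots,z_n$ and an index $i$, and let $m=\#\{j:z_j=z_i\}$. Every integrable pseudo-observation $\Gamma_i$ satisfies*
$$\sup_{(F_z)}\big|\mathbb E[\Gamma_i\mid Z_1=z_1,\dots,Z_n=z_n]-\psi^*(z_i)\big|\ \ge\ \frac\tau2\,\rho^m .$$
*This remains true if each $F_z$ is restricted to be a mixture of two exponential laws. Under Assumption 2, equality holds for $\Gamma^\circ$.*

With a continuous covariate, $m=1$, so the bound does not decrease with the sample size. In that case the optimal pseudo-observation is
$$\Gamma^\circ=\frac{\Delta\,w(X)}{\kappa(X)}\,Y-\frac{\tau\rho}2 .$$
Without censoring, this is $T^*\wedge\tau-\tau\rho/2$. In the worst case, therefore, nothing improves on ignoring the truncation and subtracting a constant.

A natural correction can do much worse. Let $\bar\mu=\int\psi^*dQ_Z$. Linearizing the inverse probability weighted mean gives the response $\bar\mu+\alpha\Delta(Y-\bar\mu)/\kappa(X)$. By (1), its bias at $z$ is $\{\alpha/\pi(F_z)-1\}\{\psi^*(z)-\bar\mu\}$. On a small subgroup with early events in a long-lived population, this approaches $-\tau(1-a)/a$. For $a=1/4$, the absolute bias approaches $3\tau$, whereas the optimal worst-case bias is $\tau/6$.

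When the law of $(L,C)$ is unknown, it can be estimated on a separate sample, in the manner of the split pseudo-observations of Cwiling et al. (2024).

**Corollary 1.1.** *Suppose that Assumptions 1 and 2 hold with $a<1$. Fix $m$ and a data law with $\mathbb P(T^*\ge\bar\tau)>0$. Let $\widehat\Gamma$ be computed like $\Gamma^\circ$, using the estimates of $w,\kappa,a$ given in Section 5.2, based on an independent sample $D_{n_1}$ of $n_1$ i.i.d. cohort members. Then, as $n_1\to\infty$,*
$$\sup_z\big|\mathbb E[\widehat\Gamma\mid Z=z,D_{n_1}]-\psi^*(z)\big|\le\frac\tau2\rho^m+o_{\mathbb P}(1).$$

## 3 Super Learner

In this section, the sample consists of $n$ independent units. Unit $i$ has a covariate $Z_i\sim P_Z$ and $m$ conditionally independent outcomes with law $P_{F_{Z_i}}$. The usual i.i.d. cohort is the case $m=1$. Larger values of $m$ measure the benefit of replication.

The library consists of fixed functions $\psi_1,\dots,\psi_K$. These are learners that ignore their training data, so our lower bounds also apply when general learners are allowed. The upper bounds apply to trained learners conditionally on an independent training set.

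Given one pseudo-observation per unit, define
$$\widehat\theta_n(\psi)=\frac1n\sum_{i=1}^n\{\Gamma_i-\psi(Z_i)\}^2 .$$
Using one pseudo-observation per subject is no more general, since only the unit means affect the minimizer. For a fixed library, $\widehat\theta_n$ is the cross-validation criterion of both algorithms of Cwiling et al. (2024). The *discrete* super learner minimizes it over the library, and the *continuous* super learner minimizes it over the convex hull of the library.

### 3.1 Super learner on arbitrary pseudo-observations

Consider the library $\{\psi^*-h,\ \psi^*,\ \psi^*+h\}$, which contains the truth. Either super learner returns $\psi^*+\widehat u$ for a random constant $\widehat u$. Its excess risk is $\widehat u^2$ under every covariate law, including $P_Z$ and $Q_Z$. An oracle inequality with a vanishing remainder would therefore force $\mathbb E[\widehat u^2]\to0$, whatever its leading constant.

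For a law $Q$ of $(T^*,Z)$, let $Q^\perp$ be the product of its two marginals, and set
$$D(Q)=\int\psi^*dP_Z-\int\psi^*dQ_Z=\alpha^{-1}\,\mathrm{Cov}_Q\big(\pi(F_Z),\psi^*(Z)\big).$$

**Theorem 2.** *Suppose that Assumption 1 holds, and use the library above. Let $c=1/2$ for the discrete super learner and $c=1/4$ for the continuous one.*

***Covariate-free pseudo-observations.*** *Let $m=1$. For every $Q$, every $0<h<|D(Q)|$ and all covariate-free pseudo-observations,*
$$\liminf_{n\to\infty}\ \max\big\{\mathbb E_Q[\widehat u^2],\ \mathbb E_{Q^\perp}[\widehat u^2]\big\}\ge c\,h^2 .$$

***Arbitrary pseudo-observations.*** *For every $m$, every $0<h<\tau\rho^m$ and all pseudo-observations,*
$$\liminf_{n\to\infty}\ \sup_{\text{data laws}}\mathbb E[\widehat u^2]\ge c\,h^2 .$$

The first statement involves two fixed laws, which can be very regular. Suppose that $a<1$ and that $Q$ is a Cox model with survival function $S_0(t)^{\exp g(z)}$. Let $g(Z)$ be non-constant, and let $S_0$ be continuous with $0<S_0(t)<1$ for $t>0$. Both $\pi(F_z)=\mathbb E[S_0(L)^{\exp g(z)}]$ and $\psi^*(z)$ are strictly decreasing in $g(z)$, so $D(Q)>0$. This covers both simulation schemes of Cwiling et al. (2024) once independent delayed entry is added. Hence the asymptotic conclusion of their Corollary 2.1 does not extend to left truncation for any covariate-free pseudo-observations.

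### 3.2 Arbitrary procedures

We now allow any method. It may inspect the library, use weights, randomize and know the law of $(L,C)$. We measure the error over the cohort's covariates, which is the population over which unweighted cross-validation averages:
$$R(\psi)=\int(\psi-\psi^*)^2\,dP_Z .$$
For libraries of $K$ functions with values in $[0,\tau]$, the minimax regret is
$$\mathcal R_{n,K}=\sup_{\psi_1,\dots,\psi_K}\ \inf_{\widehat\psi}\ \sup_{\text{data laws}}\Big\{\mathbb E R(\widehat\psi)-\min_kR(\psi_k)\Big\}.$$
Let $\mathcal R^{\rm sel}_{n,K}$ be the same quantity when $\widehat\psi$ must be a member of the library. The upper bounds use the following procedure, where $\psi_\lambda=\sum_k\lambda_k\psi_k$ for a probability vector $\lambda$.

> **Algorithm 1.**
>
> **1.** Compute $\Gamma_i^\circ$ for each unit, form $\widehat\theta_n$, and set $\varepsilon=\tau\rho^m/2$.
>
> **Continuous super learner**
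>
> **2.** Return a minimizer of $\widehat\theta_n$ over the convex hull of the library.
>
> **Randomized discrete super learner**
>
> **2.** Find the probability vector $\widehat\lambda$ of least Euclidean norm that minimizes
> $$\Phi(\lambda)=\max_l\Big\{\sum_k\lambda_k\widehat\theta_n(\psi_k)-\widehat\theta_n(\psi_l)+\frac{2\varepsilon}n\sum_{i=1}^n|\psi_\lambda(Z_i)-\psi_l(Z_i)|\Big\}.$$
>
> **3.** Return $\psi_k$ with probability $\widehat\lambda_k$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and let $K\ge2$.*

***Finite sample result.*** *Let $\epsilon_n=4\tau(M+\tau)\sqrt{2\log(2K^2)/n}$. For all $n$ and $m$,*
$$\frac{\tau^2}4\rho^{2m}\le\mathcal R_{n,K}\le\frac{\tau^2}4\rho^{2m}+\epsilon_n,\qquad\quad \frac{\tau^2}2\rho^{m}\le\mathcal R^{\rm sel}_{n,K}\le\frac{\tau^2}2\rho^{m}+\epsilon_n .$$
*Algorithm 1 achieves the upper bounds. The lower bounds do not need Assumption 2, and they hold for libraries of two constant functions.*

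***Asymptotic result.*** *If $m$ is fixed and $\log(K_n)/n\to0$, then $\mathcal R_{n,K_n}\to\tau^2\rho^{2m}/4$ and $\mathcal R^{\rm sel}_{n,K_n}\to\tau^2\rho^m/2$.*

Under these conditions, the minimax regret vanishes if and only if there is no delayed entry. For $a=1/4$ and $m=1$, the two limits are $\tau^2/36$ and $\tau^2/6$.

Theorem 3 also restricts multiplicative oracle inequalities. Since $\min_kR(\psi_k)\le\tau^2$, no procedure satisfies $\mathbb ER(\widehat\psi)\le(1+2\gamma)\min_kR(\psi_k)+o(1)$ uniformly over libraries and data laws when $0\le\gamma<\rho^{2m}/8$.

### 3.3 Weighted pseudo-observations

The remaining option is to change both the criterion and the population in which error is measured. Attach a weight $\omega$ to each response and minimize the mean of $\omega\{\Gamma-\psi(Z)\}^2$. By (1), the usual choice $\omega=\Delta/\kappa(X)$, $\Gamma=T\wedge\tau$ targets the RMST. The next result, an instance of Osband's principle (see Gneiting, 2011), shows that all valid weights have the same mean up to a factor.

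**Proposition 1.** *Suppose that Assumption 1 holds. Let $\omega$ and $\Gamma$ be bounded functions of one outcome, with $\mathbb E_F[\omega\{\Gamma-\mu(F)\}]=0$ for all $F$. Then there is a constant $c_0$ such that $\mathbb E_F[\omega]=c_0/\pi(F)$ for all $F$. For every data law and bounded $\psi$,*
$$\mathbb E[\omega\{\Gamma-\psi(Z)\}^2]-\mathbb E[\omega\{\Gamma-\psi^*(Z)\}^2]=\frac{c_0}\alpha\int(\psi-\psi^*)^2\,dQ_Z .$$

Such weights necessarily move the risk from the cohort to the source population. This is why weighted methods do not contradict Theorems 2 and 3.

## 4 Conclusion

Independent right-censoring leaves the law of the outcome affine in the law of the event time, so a single transformed response can have the RMST as its mean. Left truncation divides that law by the probability of entering the cohort, and the RMST becomes a ratio of means. With $m$ subjects per covariate value, only polynomials of degree at most $m$ can be estimated without bias. The constants in Theorems 1 and 3 come from approximating the ratio by such polynomials.

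The scope of the results is as follows.

- The first part of Theorem 2 holds at fixed smooth laws. The other lower bounds are worst-case statements without smoothness in the covariates, and the least favourable laws in Section 3 depend on $n$.
- The regret constants are proved sharp when the law of $(L,C)$ is known. When it is unknown, all lower bounds remain valid, but we have proved attainment only for the bias, and only asymptotically.

In practice, a super learner for a truncated cohort should use a weighted criterion, and its guarantee should be read as a statement about the source population.

## 5 Technical Results

For $b\in(0,1]$ and $p\in[0,1]$, put
$$f_b(p)=\frac{bp}{bp+1-p},\qquad r=\frac{1-\sqrt b}{1+\sqrt b}.$$

**Lemma 1.** *Let $m\ge1$.*

*(i) The polynomial $A$ defined by (2), with $r$ in place of $\rho$, satisfies $|A-f_b|\le r^m/2$ on $[0,1]$.*

*(ii) There are probability measures $\nu_+$ and $\nu_-$ on $[0,1]$ whose moments agree up to order $m$, and such that $\int f_b\,d\nu_\pm=(1\pm r^m)/2$.*

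*Proof.* The map $\varphi(\zeta)=(\zeta+r)/(1+r\zeta)$ maps the open unit disc and the unit circle onto themselves. Let $|\xi|=1$, $u=\varphi(\xi)$ and $p=(1+\mathrm{Re}\,u)/2$. Then $\xi=(u-r)/(1-ru)$, so
$$\mathrm{Re}\,\xi=\frac{(1+r^2)\mathrm{Re}\,u-2r}{1+r^2-2r\,\mathrm{Re}\,u}.$$
Since $b=(1-r)^2/(1+r)^2$, this gives
$$\frac{1+\mathrm{Re}\,\xi}2=\frac{(1-r)^2p}{(1-r)^2p+(1+r)^2(1-p)}=f_b(p).\tag{4}$$

(i) We have $\xi(1-r^mu^m)=(u-r)\sum_{k=0}^{m-1}(ru)^k$. Taking real parts with $u=e^{i\phi}$ gives
$$2f_b(p)-1-r^m\,\mathrm{Re}(\xi u^m)=2A(p)-1,$$
and $|\xi u^m|=1$.

(ii) The function $B(\zeta)=\zeta\varphi(\zeta)^m$ maps the disc into itself and vanishes at $0$. Hence $(1\pm B)/(1\mp B)$ is analytic with positive real part and equals $1$ at $0$. By the Herglotz theorem, it equals $\int(\xi+\zeta)/(\xi-\zeta)\,d\sigma_\pm(\xi)$ for a probability measure $\sigma_\pm$ on the circle. Subtracting $1$ and dividing by $2\zeta$ yields
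$$\int\frac{d\sigma_\pm(\xi)}{\xi-\zeta}=\frac{\pm\varphi(\zeta)^m}{1\mp B(\zeta)},\qquad|\zeta|<1.\tag{5}$$
Let $\nu_\pm$ be the image of $\sigma_\pm$ under $\xi\mapsto(1+\mathrm{Re}\,\varphi(\xi))/2$. At $\zeta=0$, (5) gives $\int\mathrm{Re}\,\xi\,d\sigma_\pm=\pm r^m$. By (4), $\int f_b\,d\nu_\pm=(1\pm r^m)/2$.

The right side of (5) has a zero of order $m$ at $\zeta=-r$. Differentiating shows that $\int(\xi+r)^{-k}d\sigma_\pm=0$ for $1\le k\le m$. Since $1/\varphi(\xi)=r+(1-r^2)/(\xi+r)$, the binomial formula gives $\int\varphi^{-k}d\sigma_\pm=r^k$ for $0\le k\le m$. The real parts of these $\varphi^{-k}$ are the Chebyshev polynomials in $2p-1$. They span the polynomials of degree at most $m$, so the moments agree. ∎

Fix $\eta\in(0,1)$, and let $G_0$ and $G_1$ be the exponential laws with means $\eta$ and $1/\eta$. Set
$$\mu_j=\mu(G_j),\qquad s=\mu_1-\mu_0,\qquad b=\frac{\pi(G_0)}{\pi(G_1)}=\frac{\mathbb E e^{-L/\eta}}{\mathbb E e^{-\eta L}}\in(0,1].$$
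Take $r$ and $\nu_\pm$ from Lemma 1 for this $b$. Define $G^p=\{1-f_b(p)\}G_0+f_b(p)G_1$.

**Lemma 2.** *We have $P_{G^p}=(1-p)P_{G_0}+pP_{G_1}$. The mixtures $\int P_{G^p}^{\otimes m}d\nu_+(p)$ and $\int P_{G^p}^{\otimes m}d\nu_-(p)$ are equal, whereas*
$$c_\pm:=\int\mu(G^p)\,d\nu_\pm(p)=\frac{\mu_0+\mu_1}2\pm\frac{s\,r^m}2 .$$
*As $\eta\to0$, $s\to\tau$ and $r\to\rho$.*

*Proof.* Since $\pi(F)P_F$ is affine in $F$, the law $P_{G^p}$ is a mixture of $P_{G_0}$ and $P_{G_1}$. The weight of $P_{G_1}$ is $f_b(p)/[b\{1-f_b(p)\}+f_b(p)]=p$. So $P_{G^p}^{\otimes m}$ is a polynomial of degree at most $m$ in $p$, and the two mixtures agree. The value of $c_\pm$ follows from $\mu(G^p)=\mu_0+sf_b(p)$. Dominated convergence gives $\mu_0\to0$, $\mu_1\to\tau$ and $b\to a$. ∎

**Two random data laws.** Let $P_Z$ be uniform on $[0,1]$, placed on the first coordinate if $d>1$. Cut $[0,1]$ into $J$ equal intervals. Draw $p_1,\dots,p_J$ independently from $\nu_\pm$, and put $F_z=G^{p_j}$ on the $j$-th interval. Since $\pi(F_z)\ge\pi(G_0)>0$, each realization comes from a source population, with $dQ_Z\propto dP_Z/\pi(F_z)$.

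Write $\mathbb P_\pm$ for the joint law of $(p_j)$ and the $n$ units. The event that $Z_1,\dots,Z_n$ fall in distinct intervals has probability at least $1-n^2/J$. By Lemma 2, the laws of the data under $\mathbb P_+$ and $\mathbb P_-$ coincide on this event.

### 5.1 Proof of Theorem 1

*Lower bound.* Put $F_{z_i}=G^p$, and $F_z=G_0$ at all other covariate values. By Lemma 2, the conditional mean of $\Gamma_i$ is a polynomial $q(p)$ of degree at most $m$. Its coefficients are finite because $\Gamma_i$ is integrable at $p=1/2$. Therefore
$$2\sup_p|q(p)-\mu(G^p)|\ge\int\{\mu(G^p)-q(p)\}\,d(\nu_+-\nu_-)(p)=s\,r^m .$$
Let $\eta\to0$.

*Upper bound.* Fix $F$, and let $\widetilde{\mathbb E}$ denote expectation when $T^*$ has its cohort law $w\,dF/\pi(F)$. Since $w(X)=w(T^*)$, (1) gives
$$\mathbb E_FV=\Big(\widetilde{\mathbb E}[v],\ \widetilde{\mathbb E}[Y(1-v)],\ \widetilde{\mathbb E}[(\tau-Y)v]\Big)=:\big(p,\ (1-p)y_0,\ p(\tau-y_1)\big),$$
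where $v=v(X)\in[0,1]$. We set $y_1=\tau$ if $p=0$, and $y_0=0$ if $p=1$.

Both $v$ and $Y$ are non-decreasing functions of $T^*$, so their covariance is non-negative. This gives
$$0\le y_0\le\widetilde{\mathbb E}Y\le y_1\le\tau.\tag{6}$$
Since $a/w=1-v+av$,
$$\mu(F)=\frac{\widetilde{\mathbb E}[Y/w]}{\widetilde{\mathbb E}[1/w]}=\frac{(1-p)y_0+ap\,y_1}{1-p+ap}=y_0f_a(1)+(y_1-y_0)f_a(p)+(\tau-y_1)f_a(0).$$
The $m$ subjects are independent, so the mean of $\Gamma^\circ$ is $\Pi(\mathbb E_FV)$. By (3), this equals
$$y_0A(1)+(y_1-y_0)A(p)+(\tau-y_1)A(0).$$
By (6), the three coefficients are non-negative, and they sum to $\tau$. Lemma 1(i) with $b=a$ bounds the difference between the last two displays by $\tau\rho^m/2$. ∎

### 5.2 Proof of Corollary 1.1

Let $F$ be the marginal law of $T^*$ and $S^-(t)=\mathbb P(T^*\ge t)$. For $t\le\bar\tau$, Assumption 1 gives
$$y(t):=P_F(L\le t\le T)=\frac{\kappa(t)S^-(t)}\alpha,\qquad \mathbb E_F\Big[\frac{\mathbb 1\{L\le t\}}{S^-(L)}\Big]=\frac{w(t)}\alpha,\tag{7}$$
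and $N(t):=P_F(T\le t,\delta=1)=\alpha^{-1}\int_0^t\kappa\,dF$. The cumulative hazard is thus $\int dN/y$, and $y$ is bounded away from zero.

The empirical versions of $N$ and $y$ converge uniformly by the Glivenko–Cantelli theorem. Integration and product-integration are continuous under uniform convergence with uniformly bounded variation (Gill and Johansen, 1990). So the product-limit estimator of $S^-$ is uniformly consistent on $[0,\bar\tau]$.

Insert this estimator and empirical means in (7), and determine $\widehat\alpha$ from $w(\bar\tau)=1$. This yields uniformly consistent estimates $\widehat w$ and $\widehat\kappa$, and we put $\widehat a=\widehat w(0)$. Set $\widehat\Gamma=0$ whenever its formula is undefined.

Given the indicators $\Delta_j$, the statistic $\Gamma^\circ$ is a continuous function of $a$ and of $(X_j,w(X_j),\kappa(X_j))_{j\le m}$. These arguments lie in a compact set, on a neighbourhood of which the function is uniformly continuous. Hence the supremum of $|\widehat\Gamma-\Gamma^\circ|$ over all $m$-tuples of outcomes is $o_{\mathbb P}(1)$. Theorem 1 completes the proof. ∎

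### 5.3 Proof of Theorem 2

Let $\bar\Gamma$ and $\bar\psi_n$ be the averages of the $\Gamma_i$ and of the $\psi^*(Z_i)$. In both parts, we use two probability laws $\mathbb P_\pm$ with the following properties:

- the total variation distance between the two laws of $\bar\Gamma$ tends to zero;
- under $\mathbb P_\pm$, $\bar\psi_n$ converges in probability to a constant $c_\pm$, and $|c_+-c_-|>h$.

For the first part, take the laws of the sample under $Q$ and $Q^\perp$. The outcomes have the same joint law under both, hence so does $\bar\Gamma$. The law of large numbers gives the second property, with $c_+-c_-=D(Q)$.

For the second part, take the two random data laws with $J=n^3$, and choose $\eta$ so small that $sr^m>h$. The total variation distance is at most $1/n$. When the covariates fall in distinct intervals, the $\psi^*(Z_i)$ are i.i.d. and bounded with mean $c_\pm$. This gives the second property.

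Put $U=\bar\Gamma-\bar\psi_n$. Then $\widehat\theta_n(\psi^*+u)=\widehat\theta_n(\psi^*)-2uU+u^2$. So $\widehat u^2\ge\ell(|U|)$, where $\ell(x)=h^2\mathbb 1\{x>h/2\}$ in the discrete case and $\ell(x)=(x\wedge h)^2$ in the continuous case.

Choose $\gamma>0$ with $|c_+-c_-|>h+2\gamma$, and let $x_\pm=\max(|\bar\Gamma-c_\pm|-\gamma,0)$. Then $x_++x_->h$, which implies $\ell(x_+)+\ell(x_-)\ge2ch^2$. Moreover, $|U|\ge x_\pm$ with $\mathbb P_\pm$-probability tending to one. Since $\ell$ is bounded and non-decreasing,
$$\mathbb E_+[\widehat u^2]+\mathbb E_-[\widehat u^2]\ge\mathbb E_+[\ell(x_+)+\ell(x_-)]-o(1)\ge2ch^2-o(1).$$
This proves the first part. The second follows because an average over data laws is at most their supremum. ∎

### 5.4 Proof of Theorem 3

*Lower bound for $\mathcal R_{n,K}$.* Use the two random data laws and the library of constants $\{c_-,c_+\}$ from Lemma 2, with repetitions if $K>2$. Clipping $\widehat\psi$ to $[0,\tau]$ does not increase its risk, so assume this has been done. We have
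$$R(\widehat\psi)-R(c_\pm)=\int(\widehat\psi-c_\pm)^2dP_Z-2\int(\widehat\psi-c_\pm)(\psi^*-c_\pm)\,dP_Z .$$
Condition on the covariates. On an interval containing none of them, the value of $\psi^*$ is independent of the data and has mean $c_\pm$ under $\mathbb P_\pm$. Such intervals contribute zero to the mean of the last integral. The other intervals have total length at most $n/J$.

For every real $x$, $(x-c_+)^2+(x-c_-)^2\ge s^2r^{2m}/2$. Apply this on the event where the two laws of the data coincide. The average of the regrets under $\mathbb P_+$ and $\mathbb P_-$ is then at least
$$\Big(1-\frac{n^2}J\Big)\frac{s^2r^{2m}}4-\frac{2\tau^2n}J .$$
Let $J\to\infty$, and then $\eta\to0$.

*Lower bound for $\mathcal R^{\rm sel}_{n,K}$.* Use the library $\{\mu_0,\mu_1\}$, and let $\bar\psi=\int\psi^*dP_Z$. Then
$$R(\mu_0)-R(\mu_1)=s(2\bar\psi-\mu_0-\mu_1)=\pm s^2r^m+2s(\bar\psi-c_\pm).$$
As $\bar\psi$ is the mean of $J$ independent variables in $[0,\tau]$, we have $\mathbb E_\pm|\bar\psi-c_\pm|\le\tau/(2\sqrt J)$. The average of the two regrets is therefore at least
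$$\frac{s^2r^m}2\Big\{\mathbb P_+(\widehat\psi=\mu_0)+\mathbb P_-(\widehat\psi=\mu_1)\Big\}-\frac{\tau^2}{\sqrt J}.$$
The sum in braces is at least $1-n^2/J$. Let $J\to\infty$, and then $\eta\to0$.

*Upper bounds.* Let $\beta(z)=\mathbb E[\Gamma^\circ\mid Z=z]-\psi^*(z)$. By Theorem 1, $|\beta|\le\varepsilon\le\tau/2$. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm at $Z_1,\dots,Z_n$. Define
$$\Lambda_n(\psi)=\frac1n\sum_i\Big[\psi(Z_i)^2-2\{\Gamma_i^\circ-\beta(Z_i)\}\psi(Z_i)\Big].$$
Up to terms that do not depend on $\psi$, $\Lambda_n(\psi)$ equals $\widehat\theta_n(\psi)+2\langle\beta,\psi\rangle_n$, and its mean equals $R(\psi)$.

Let $\Xi$ be the supremum of $|\Lambda_n-\mathbb E\Lambda_n|$ over the convex hull of the library. Each $\Lambda_n(\psi_\lambda)$ is a convex combination, with weights $\lambda_k\lambda_l$, of the empirical means of the $K^2$ variables $\psi_k\psi_l-(\Gamma^\circ-\beta)(\psi_k+\psi_l)$. These are bounded in absolute value by $2\tau(M+\tau)$. Hoeffding's lemma and the sub-Gaussian maximal inequality give $2\,\mathbb E\Xi\le\epsilon_n$.

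The continuous super learner $\widehat\psi$ is a least squares projection on a convex set. Hence $\widehat\theta_n(\widehat\psi)-\widehat\theta_n(\psi)\le-\|\widehat\psi-\psi\|_n^2$ for every $\psi$ in the hull, and
$$\Lambda_n(\widehat\psi)-\Lambda_n(\psi)\le-\|\widehat\psi-\psi\|_n^2+2\varepsilon\|\widehat\psi-\psi\|_n\le\varepsilon^2 .$$
So $R(\widehat\psi)-R(\psi)\le\varepsilon^2+2\Xi$. Taking expectations gives the first upper bound.

For the randomized discrete super learner, let $\Phi_l(\lambda)$ be the expression in braces in Algorithm 1. It is continuous and convex in $\lambda$. The minimax theorem, with $\lambda'$ ranging over probability vectors, gives
$$\min_\lambda\Phi(\lambda)=\max_{\lambda'}\min_\lambda\sum_l\lambda'_l\Phi_l(\lambda)\le\max_{\lambda'}\frac{2\varepsilon}n\sum_i\sum_l\lambda_l'\,|\psi_{\lambda'}(Z_i)-\psi_l(Z_i)|\le\varepsilon\tau .$$
The first inequality takes $\lambda=\lambda'$. The second holds because a variable in $[0,\tau]$ has mean absolute deviation at most $\tau/2$. For every $l$, it follows that
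$$\sum_k\widehat\lambda_k\Lambda_n(\psi_k)-\Lambda_n(\psi_l)\le\Phi_l(\widehat\lambda)\le\varepsilon\tau .$$
Thus $\sum_k\widehat\lambda_kR(\psi_k)-R(\psi_l)\le\varepsilon\tau+2\Xi$, and taking expectations gives the second upper bound. The asymptotic result follows since $\epsilon_n\to0$. ∎

### 5.5 Proof of Proposition 1

The functions $H(F)=\pi(F)\mathbb E_F[\omega]$ and $\pi(F)\mathbb E_F[\omega\Gamma]$ are affine in $F$. By hypothesis, the second equals $H(F)\mu(F)$. Along the segment from $F$ to $F'$, the quadratic coefficient of this product must vanish:
$$\{H(F')-H(F)\}\{\mu(F')-\mu(F)\}=0 .$$
So $H(F)=H(F')$ whenever $\mu(F)\ne\mu(F')$. If $\mu(F)=\mu(F')$, compare both with a third law that has a different RMST. Hence $H$ is a constant $c_0$.

Now expand the square conditionally on $Z$. The cross term vanishes by hypothesis, which leaves $\int c_0\,\pi(F_z)^{-1}(\psi-\psi^*)^2dP_Z$. This is the stated expression. ∎
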